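# Finite Horizon Approximation for Controlled Autoregressions with Uniform Noise: Exact Worst-Case Errors and Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite horizon approximation of the average cost problem for the process $x_{t+1}=\rho(a_t)x_t+\xi_t$, with $0\le\rho\le\alpha<1$, noise uniform on $[0,1]$, and costs of at most linear growth. Gordienko, Minjárez-Sosa and Montes-de-Oca obtained the rate $(\alpha+\frac12)^n$ for $\alpha<\frac12$. We find the exact worst case for all $\alpha<1$ and all $n$. Over the costs whose minimum over actions lies in $[0,1]$, the worst loss of the $n$-stage policy equals the probability that the stationary autoregression with coefficient $\alpha$ stays above $1$ for $n$ steps. The best geometric rate is therefore a persistence exponent $\lambda(\alpha)$. For $\alpha\le\frac12$ it is given by the first zero of a deformed exponential function. As $\alpha\to1$, the gap $1-\lambda(\alpha)$ is superexponentially small in $1/(1-\alpha)$. When the coefficients $0$ and $\alpha$ are both available, the weighted ergodicity condition of those authors holds with constant $\lambda(\alpha)$ for some weight if and only if $\alpha\le\frac12$.

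**Key words.** Markov control process, average cost, value iteration, finite horizon approximation, lower bound, persistence probability.

## 1 INTRODUCTION

For average cost Markov control processes (MCPs) with unbounded costs, geometric convergence of value iteration follows from the weighted ergodicity condition

$$\int v(y)\,\big|p(dy|x,a)-p(dy|x',a')\big|\le\beta\,[v(x)+v(x')] \tag{1}$$

for all state-action pairs. Here $p$ is the transition law, $v$ is a weight bounded away from zero, and $\beta<1$. The condition comes from Kartashov (1985) and was adapted to MCPs by Gordienko, Minjárez-Sosa and Montes-de-Oca (GMM for short). Under (1) and some regularity assumptions, they proved that the error of value iteration is $O(\beta^n)$. They obtained the same order for the loss $J(f_n)-J_*$ in average cost of the stationary policy $f_n$ given by the $n$-stage problem.

Their application is the controlled autoregression

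$$x_{t+1}=\rho(a_t)x_t+\xi_t,\qquad 0<\rho\le\alpha,\qquad \xi_t\text{ uniform on }[0,1], \tag{2}$$

where a linear weight gives $\beta=\alpha+\frac12$ if $\alpha<\frac12$. They suggest that their rate cannot be improved under their assumptions, and they point out that it is unclear how to choose $v$.

In this paper we determine how far their results for (2) can be improved. Let $Z_{t+1}=\alpha Z_t+\xi_t$ be stationary. A special case of our main theorem is the identity

$$\sup\,[J(f_n)-J_*]=P(Z_1>1,\dots,Z_n>1),\qquad n\ge1,\quad 0<\alpha<1.$$

The supremum is over the models (2) with costs of at most linear growth and $0\le\min_a c(x,a)\le1$. The theorem also covers nonlinear drifts, unbounded $\min_a c$, and the error of value iteration. The right-hand side is of order $\lambda(\alpha)^n$, and no smaller rate is valid for the whole class, even with a constant depending on the model.

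| $\alpha$ | rate in GMM | best rate $\lambda(\alpha)$ |
|---|---|---|
| $0.25$ | $0.75$ | $\approx0.286$ |
| $0.5$ | none | $\approx0.672$ |
| $0.9$ | none | between $1-2\cdot10^{-13}$ and $1$ |

Geometric upper bounds for value iteration and for the policies $f_n$ are given in Schweitzer and Federgruen (1979), Hernández-Lerma (1989), Hernández-Lerma and Lasserre (1990), and Alden and Smith (1992). Arapostathis and Borkar (2019) prove convergence under weak ergodicity hypotheses. For finite models, Lee and Ryu (2025) find optimal non-asymptotic rates over general transition laws, and Lee (2026) bounds the rate in the discounted case by a joint spectral radius. A multi-step Doeblin argument gives some geometric rate for (2) for each $\alpha<1$. What is new here is the exact worst case for prescribed dynamics.

Persistence exponents of uncontrolled chains are described as eigenvalues in Aurzada, Mukherjee and Zeitouni (2021). For autoregressions with uniform noise, Alsmeyer, Bostan, Raschel and Simon (2023) found their connection with the deformed exponential function. The closed form in Theorem 9(a) is in substance theirs.

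As in Odoni (1969), we work with the increments of the value functions. Condition (1) is a contraction in the metric that puts distinct points at distance $v(x)+v(x')$; see Hairer and Mattingly (2011). We replace this sum by a maximum, and then construct costs for which nothing is lost in the resulting estimates.

Sections 2 and 3 contain the model and the assumptions. Auxiliary lemmas are proved in Section 4 and the theorems in Section 5. Section 6 contains remarks and an example with centered noise, where the rate is $\alpha$ itself.

## 2 CONTROL MODEL

The state space is $X=[0,\infty)$. The action space $A$ is a compact metric space, and all actions are admissible in every state. The process evolves by

$$x_{t+1}=F(x_t,a_t)+\xi_t,\qquad t=0,1,\dots,$$

where the $\xi_t$ are independent and uniform on $[0,1]$. With $Qu(s):=\int_s^{s+1}u(y)\,dy$, we have $\int u(y)\,p(dy|x,a)=Qu(F(x,a))$.

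For a one-stage cost $c$ and a policy $\pi$, possibly randomized and history dependent, the average cost is

$$J(x,\pi):=\limsup_{T\to\infty}\frac1T\,E_x^\pi\sum_{t=0}^{T-1}c(x_t,a_t).$$

The finite horizon value functions are $v_0:=0$ and

$$v_n(x)=\min_{a\in A}\big[c(x,a)+Qv_{n-1}(F(x,a))\big],\qquad n\ge1. \tag{3}$$

We write $f_n$ for any measurable minimizer in (3), regarded as a stationary policy, and put

$$\phi_n:=v_n-v_n(0),\qquad \Delta_n:=v_n-v_{n-1}.$$

The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\chi$ is the indicator of $(1,\infty)$.

## 3 ASSUMPTIONS

Fix $\alpha\in(0,1)$ and put $N:=1/(1-\alpha)$. Fix also a continuous nondecreasing function $g$ with $0\le g(x)\le\alpha x$.

Let $\mathcal H$ be the set of nonnegative nondecreasing functions on $X$ of at most linear growth. We call $h\in\mathcal H$ a *modulus* of a Borel function $u$ if

$$|u(x)-u(x')|\le h(x\vee x')\qquad\text{for all }x,x'\in X.$$

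**Assumption 1.** The function $F$ is Borel, continuous in $a$, and $0\le F(x,a)\le g(x)$.

**Assumption 2.** The cost $c$ is Borel, lower semicontinuous in $a$, and $0\le c(x,a)\le M(1+x)$ for some $M<\infty$.

**Assumption 3.** A given function $h\in\mathcal H$ is a modulus of $v_1=\min_a c(\cdot,a)$.

The class of models $(A,F,c)$ satisfying these assumptions is denoted by $\mathcal M(g,h)$.

**Remark 1** *Assumption 3 only fixes the scale of the cost. It holds whenever $c(x,a)\le h(x)$, and GMM use $h(x)=x+\delta$. Each interval $[0,R]$ with $R\ge N$ is invariant under all policies. Since $Qu$ is continuous for locally bounded Borel $u$, the functions $v_n$ are Borel and the minimizers $f_n$ exist (Rieder (1978)).*

Our answers are expressed through the uncontrolled chain $Z_{t+1}=g(Z_t)+\xi_t$, killed when it enters $[0,1]$. Its operator is

$$Ku(x):=Q(\chi u)(g(x))=\int_{1\vee g(x)}^{1+g(x)}u(y)\,dy,$$

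so that $K^nu(x)=E_x[u(Z_n);\,Z_1>1,\dots,Z_n>1]$. The operator $K$ maps $\mathcal H$ into itself, and $Ku$ depends only on the values of $u$ on $(1,\infty)$. Note also that $Q(\chi u)(0)=0$.

## 4 PRELIMINARIES

The first lemma takes the place of condition (1).

**Lemma 2** *If $h$ is a modulus of $u$, then $|Qu(s')-Qu(s)|\le Kh(r)$ for all $r\ge0$ and $s,s'\in[0,g(r)]$.*

**Proof.** Let $s\le s'$ and $\ell:=(s'-s)\wedge1$. Cancelling the common part of the two integrals gives

$$Qu(s')-Qu(s)=\int_{s'+1-\ell}^{s'+1}u-\int_s^{s+\ell}u .$$

The first interval is a translate to the right of the second, and its left end is $(s+1)\vee s'\ge1\vee s'$. Pairing points by this translation, we get

$$|Qu(s')-Qu(s)|\le\int_{1\vee s'}^{1+s'}h=Q(\chi h)(s')\le Q(\chi h)(g(r)),$$

because $\chi h$ is nondecreasing. ■

The next lemma defines the number $\lambda=\lambda(\alpha)$.

**Lemma 3** *(a) Let $g(x)=\alpha x$. There are $\lambda\in(\alpha,1)$ and a continuous nondecreasing function $V$ on $[0,N]$ with $KV=\lambda V$ and $V(1)=1$. The function $V$ is positive on $(0,N]$ and strictly increasing on $[0,N\wedge\alpha^{-1}]$. Moreover,*

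$$\lambda^nV(x)/V(N)\le K^n1(x)\le\lambda^nV(x),\qquad 0\le x\le N,\quad n\ge1. \tag{4}$$

*(b) There is $C=C(\alpha)$ such that, for every $g$ as in Section 3 and every $h\in\mathcal H$ with $h(x)\le M(1+x)$,*

$$K^nh(x)\le CM(1+x)\lambda^n,\qquad x\in X,\quad n\ge1. \tag{5}$$

**Proof.** (a) We use the Krein–Rutman theorem (Deimling (1985), Theorem 19.2). It states that if a compact operator with positive spectral radius preserves a closed pointed convex cone with dense linear span, then that radius is an eigenvalue with an eigenvector in the cone.

Since $1+\alpha N=N$, the operator $K$ acts on $C[0,N]$. It is compact, because $Ku$ is Lipschitz with constant $2\alpha\|u\|_\infty$. It preserves the cone of nonnegative nondecreasing functions, whose span is dense. On $[1,N]$ we have $K1(x)=\alpha x\wedge1\ge\alpha$, so the spectral radius $\lambda$ is at least $\alpha$. Thus $KV=\lambda V$ for some nonzero $V$ in the cone, and $V(0)=0$.

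Let $x_0<N$ be the largest zero of $V$. If $x_0>0$, then $1+\alpha x_0>x_0\vee1$, and hence $KV(x_0)>0$. This is a contradiction, so $V>0$ on $(0,N]$, and we normalize $V(1)=1$.

For $\alpha x\le1$ we have $\lambda V(x)=\int_1^{1+\alpha x}V$. This gives the strict monotonicity, and then $\lambda=\int_1^{1+\alpha}V>\alpha$. If $\alpha^mN<1$, the chain started at $N$ lies in $[0,1]$ at time $m$ with positive probability. Therefore $\lambda^m\le\|K^m\|=K^m1(N)<1$. Finally, (4) follows from $V/V(N)\le1\le V$ on $[1,N]$.

(b) For $h\in\mathcal H$, replacing $g(x)$ by $\alpha x$ can only increase $K^nh$. So let $g(x)=\alpha x$, and put

$$W(x):=V(x\wedge N)+B(x-N)^+,\qquad B:=\frac{2\alpha V(N)}{\lambda-\alpha}. \tag{6}$$

On $[0,N]$ we have $KW=\lambda W$. For $x>N$, the Lipschitz bound and the inequality $\alpha x+\xi_0-N\le\alpha(x-N)$ give

$$KW(x)\le\lambda V(N)+(2\alpha V(N)+\alpha B)(x-N)=\lambda W(x).$$

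The ratio $W(x)/(1+x)$ is bounded on $X$ and bounded away from zero on $(1,\infty)$. This proves (5). ■

**Lemma 4** *Suppose that Assumption 1 holds. Each stationary policy $f$, with transition operator $P_f$, has a unique invariant probability $\mu_f$, and $\mu_f[0,N]=1$. If $R\ge N$ and $u$ is Borel with $0\le u\le b$ on $[0,R]$, then*

$$\Big|P_f^tu(x)-\int u\,d\mu_f\Big|\le b\,K^t1(R),\qquad 0\le x\le R. \tag{7}$$

**Proof.** Values outside $[0,R]$ play no role, so we may assume $0\le u\le b$ everywhere. By Lemma 2 and induction, $bK^t1$ is a modulus of $P_f^tu$. Hence the supremum and infimum of $P_f^tu$ over $[0,R]$ differ by at most $bK^t1(R)$, which tends to zero by (5). The supremum is nonincreasing in $t$ and the infimum is nondecreasing. So the law of $x_t$ converges in total variation to a limit independent of the initial state, and all the assertions follow. ■

In particular, the chain $Z$ has a unique invariant probability, which we denote by $\mu$. Under Assumption 2, the average cost of a stationary policy is a constant $J(f)$. By invariance of $\mu_f$, every locally bounded Borel $u$ satisfies

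$$J(f)=\int\big[c(x,f(x))+Qu(F(x,f(x)))-u(x)\big]\,\mu_f(dx). \tag{8}$$

**Lemma 5** *Suppose that Assumptions 1, 2 and 3 hold. Then $K^{n-1}h$ is a modulus of $\Delta_n$, and $\phi_n$ converges to a function $\phi$ with*

$$|\phi_n(x)-\phi(x)|\le\sum_{k\ge n}K^kh(x). \tag{9}$$

*The optimal average cost is a constant $J_*$, attained by a stationary policy $f_*$. The discrepancy function*

$$D(x,a):=c(x,a)+Q\phi(F(x,a))-\phi(x)-J_*$$

*satisfies $\min_aD(x,a)=0$, and $J(f)-J_*=\int D(x,f(x))\,\mu_f(dx)$ for every stationary $f$.*

**Proof.** For $n=1$ the first claim is Assumption 3. By (3),

$$Q\Delta_n(F(x,f_{n+1}(x)))\le\Delta_{n+1}(x)\le Q\Delta_n(F(x,f_n(x))).$$

Use the upper bound at $x$, the lower bound at $x'$, and Lemma 2 with $r=x\vee x'$. This is the induction step. Since $\phi_n(x)=\sum_{k\le n}[\Delta_k(x)-\Delta_k(0)]$, we obtain (9), and the convergence is locally uniform by (5).

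Equation (3) can be written as

$$\Delta_n(0)+\phi_n(x)=\min_a[c(x,a)+Q\phi_{n-1}(F(x,a))].$$

Hence $\Delta_n(0)$ has a limit $J_*$, and $\min_aD(x,a)=0$. Every trajectory from $x$ stays in $[0,x\vee N]$, where $\phi$ is bounded. Summing the expectations of $D(x_t,a_t)\ge0$ therefore gives $J(x,\pi)\ge J_*$ for every policy, with equality for a measurable minimizer $f_*$ of $D$. The last assertion is (8) with $u=\phi$. ■

The last lemma builds a cost for which value iteration follows a prescribed sequence of threshold policies.

Let $A=\{0,1\}$, and let $0\le F(\cdot,0)\le F(\cdot,1)\le g$ be nondecreasing functions. Take $h\in\mathcal H$ and thresholds $0<\theta_1\le\theta_2\le\cdots$, and let $\chi_k$ be the indicator of $(\theta_k,\infty)$. Define

$$u_1:=\chi_1h,\qquad u_{k+1}(x):=Qu_k\big(F(x,\chi_{k+1}(x))\big),\qquad G_k(x):=Qu_k(F(x,1))-Qu_k(F(x,0)),$$

and

$$c(x,1):=u_1(x),\qquad c(x,0):=u_1(x)+\sum_{k\ge1}\chi_{k+1}(x)G_k(x). \tag{10}$$

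**Lemma 6** *This model belongs to $\mathcal M(g,h)$. The functions $u_k$ are nondecreasing, $G_k\ge0$, and $\Delta_n=u_n$ for all $n$. At stage $n$, the bracket in (3) for $a=1$ minus the bracket for $a=0$ equals*

$$\sum_{k=1}^{n-1}G_k-\sum_{k\ge1}\chi_{k+1}G_k. \tag{11}$$

*Moreover, $D(\cdot,1)=\sum_{k\ge1}(1-\chi_{k+1})G_k$.*

**Proof.** Each map $x\mapsto F(x,\chi_k(x))$ is nondecreasing. By induction so is $u_k$, and therefore $G_k\ge0$. The function $h$ is a modulus of $u_1$. By Lemma 2, $K^{k-1}h$ is a modulus of $u_k$ and $G_k\le K^kh$. So (5) gives Assumption 2, and $v_1=u_1$ gives Assumption 3.

Suppose that $v_{n-1}=u_1+\dots+u_{n-1}$. Both brackets in (3) then contain the term $u_1(x)+\sum_{k<n}Qu_k(F(x,0))$. To it, action $1$ adds the first sum in (11) and action $0$ adds the second.

Since $\chi_{k+1}(x)$ is nonincreasing in $k$, both sums are initial segments of the nonnegative series $\sum_kG_k(x)$. Their minimum is $\sum_{k<n}\chi_{k+1}(x)G_k(x)$. Hence $v_n=u_1+\sum_{k<n}u_{k+1}$, which completes the induction.

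As $n\to\infty$, the expression (11) tends to $D(\cdot,1)-D(\cdot,0)$. This limit is nonnegative, so $D(\cdot,0)=0$. ■

## 5 MAIN RESULTS

We first compute both worst-case errors exactly.

**Theorem 7** *Let $g$ be as in Section 3, $h\in\mathcal H$ and $n\ge1$. Then*

$$\sup_{\mathcal M(g,h)}\,[J(f_n)-J_*]=\int K^nh\,d\mu=E_\mu\big[h(Z_n);\,Z_1>1,\dots,Z_n>1\big], \tag{12}$$

$$\sup_{\mathcal M(g,h)}|\phi_n(x)-\phi(x)|=\sum_{k\ge n}E_x\big[h(Z_k);\,Z_1>1,\dots,Z_k>1\big],\qquad x>1. \tag{13}$$

*Two actions suffice, and (12) holds however ties in (3) are broken. If $g(x)=\alpha x$, both suprema are unchanged when restricted to models with $F(x,a)=\rho(a)x$ and $0<\rho\le\alpha$.*

**Proof.** *Upper bound in (12).* Applying (8) with $u=v_{n-1}$ gives

$$J(f_n)=\int\Delta_n\,d\mu_{f_n},\qquad J_*=J(f_*)\ge\int\Delta_n\,d\mu_{f_*}.$$

Start three processes at $0$ and drive them by the same noise: $x_t$ under $f_n$, $x_t'$ under $f_*$, and $Z_t$. Since $F\le g$ and $g$ is nondecreasing, $x_t\vee x_t'\le Z_t$ for all $t$. By Lemmas 2 and 5,

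$$E\Delta_n(x_{t+1})-E\Delta_n(x'_{t+1})=E\big[Q\Delta_n(F(x_t,f_n(x_t)))-Q\Delta_n(F(x'_t,f_*(x'_t)))\big]\le E\,K^nh(Z_t).$$

Letting $t\to\infty$ and using Lemma 4 gives the bound.

*Lower bound in (12).* Take $A=\{0,1\}$ and $F(x,a)=a\,g(x)$. Put

$$H:=h(N),\qquad \bar h:=h\wedge H,\qquad S_k:=\sum_{j=1}^kK^j\bar h,\qquad S_0:=0.$$

For $\varepsilon>0$ define

$$c(x,a):=H-\chi(x)\bar h(x)+\begin{cases}S_{n-1}(x)+\varepsilon,& x\le1,\ a=1,\\ \varepsilon,& x>1,\ a=0,\\ 0,&\text{otherwise.}\end{cases} \tag{14}$$

The states above $1$ are thus cheap, but an attempt to reach them costs slightly more than it saves within $n$ stages. We have $v_1=H-\chi\bar h$, so the model belongs to $\mathcal M(g,h)$.

We claim that for $1\le k\le n$ the unique minimizer at stage $k$ is $a=\chi(x)$, and that

$$v_k=kH-\chi\,(\bar h+S_{k-1}).$$

By the induction hypothesis, or trivially if $k=1$,

$$Qv_{k-1}(0)=(k-1)H,\qquad Qv_{k-1}(g(x))=(k-1)H-S_{k-1}(x).$$

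The brackets in (3) are therefore as follows.

| | $a=0$ | $a=1$ |
|---|---|---|
| $x\le1$ | $kH$ | $kH+S_{n-1}(x)-S_{k-1}(x)+\varepsilon$ |
| $x>1$ | $kH-\bar h(x)+\varepsilon$ | $kH-\bar h(x)-S_{k-1}(x)$ |

This proves the claim, with a margin of at least $\varepsilon$ between the two actions.

Under $f_n=\chi$ the interval $[0,1]$ is absorbing, so $J(f_n)=H$. The policy $f\equiv1$ has invariant probability $\mu$, and at stage $n$ it misses the minimum in (3) by at most $\varepsilon$. Also $\Delta_n=H-\chi K^{n-1}\bar h$. Hence (8) gives

$$J_*\le J(f)\le\varepsilon+H-\int\chi K^{n-1}\bar h\,d\mu=\varepsilon+H-\int K^nh\,d\mu .$$

The last equality uses the invariance of $\mu$ and the fact that $\bar h=h$ on $[0,N]$. Letting $\varepsilon\to0$ proves (12).

*Proof of (13).* The upper bound is (9). For equality, use Lemma 6 with $F(x,a)=a\,g(x)$ and $\theta_k\equiv1$. Then $\Delta_k=u_k=\chi K^{k-1}h$, and so $\phi-\phi_n=\chi\sum_{k\ge n}K^kh$.

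*Positive coefficients.* Let $g(x)=\alpha x$. In the two models just used, keep the cost and replace $F(x,0)=0$ by $\eta x$, where $0<\eta\le\alpha$. The new models are still in $\mathcal M(g,h)$. For $R\ge N$ and $x\le R$,

$$|Qu(\eta x)-Qu(0)|\le2\eta R\sup_{[0,R]}|u|.$$

So, as $\eta\to0$, each $v_k$ converges uniformly on $[0,R]$ to its value at $\eta=0$. The bounds (7) and (9) do not depend on $\eta$. Hence $\phi$ converges as well, and so does $J(f)$ for each fixed stationary $f$. In the model (14), the margin $\varepsilon$ forces $f_n=\chi$ on $[0,N]$ for small $\eta$. Both lower bounds are therefore recovered in the limit. ■

In the rest of this section $g(x)=\alpha x$. Fix $\delta>0$. Let $\mathcal L$ be the class of models satisfying Assumptions 1 and 2 with $F(x,a)=\rho(a)x$ and $c(x,a)\le x+\delta$. Let $\mathcal L_+$ be the subclass with $\rho>0$, which is the class considered by GMM when $\alpha<\frac12$ and $\delta=\frac12-\alpha$.

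The cost (14) depends on $n$. Part (c) below shows that the rate cannot be improved for a fixed cost either.

**Theorem 8** *There are positive constants $d_1,d_2$, depending only on $\alpha$ and $\delta$, with the following properties.*

*(a) Every model in $\mathcal L$ satisfies, for all $n\ge1$ and $x\in X$,*

$$|\phi_n(x)-\phi(x)|\le d_2(1+x)\lambda^n,\qquad 0\le J(f_n)-J_*\le d_2\lambda^n .$$

*(b) For each $n\ge1$, some model in $\mathcal L_+$ has $J(f_n)-J_*\ge d_1\lambda^n$.*

*(c) Let $0\le\eta<\alpha/2$ and $\kappa:=1-2\eta/\alpha$. There is a single model in $\mathcal L$ with $\rho(A)=\{\eta,\alpha\}$ such that, for all $n\ge1$, all $x>1$ and every choice of $f_n$,*

$$\phi(x)-\phi_n(x)\ge d_1(\kappa\lambda)^n,\qquad J(f_n)-J_*\ge d_1n^{-3}(\kappa\lambda)^{n+1}.$$

For $\eta=0$ both errors in (c) have exponential rate exactly $\lambda$. Taking $\eta>0$ small excludes every smaller rate for $\mathcal L_+$.

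**Proof.** Part (a) follows from (5), (9) and (12) with $h(x)=x+\delta$.

For (b), take $h\equiv1$ and $\varepsilon\le1$. The costs (14) are bounded by $2+\sum_{j\ge1}K^j1(1)$, uniformly in $n$. After multiplication by a constant depending only on $\alpha$ and $\delta$, they are at most $\delta$, and the losses are multiplied by the same constant. By (4),

$$\int K^n1\,d\mu\ge\frac{\lambda^n}{V(N)}\int V\,d\mu .$$

So the models with positive coefficients from the proof of Theorem 7 give (b).

For (c), apply Lemma 6 with

$$h\equiv1,\qquad F(x,0)=\eta x,\qquad F(x,1)=\alpha x,\qquad\theta_k=1-(k+1)^{-2}.$$

Then $\theta_k\ge\frac34$ and $\theta_1\cdots\theta_k>\frac12$. Since $G_k\le K^k1$, the cost (10) can again be scaled into $\mathcal L$ by a factor depending only on $\alpha$ and $\delta$. Put

$$w_k:=(u_k-u_k(\theta_k))^+,\qquad T_k(x):=Qu_k(\alpha x)-Qu_k(\eta).$$

Both $w_k$ and $u_k-w_k$ are nondecreasing, and $w_k=0$ on $[0,\theta_k]$.

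Let $x\ge\frac34$ and $\ell:=\alpha x\wedge1$, so that $\ell\ge\frac34\alpha\ge\eta$. Then

$$T_k(x)\ge Qw_k(\alpha x)-Qw_k(\eta)\ge Kw_k(x)-\int_0^\ell w_k-\int_1^{1+\eta}w_k .$$

By monotonicity, $Kw_k(x)\ge\int_1^{1+\ell}w_k\ge\ell\,w_k(1)$. Consequently

$$\int_0^\ell w_k\le(\ell-\theta_k)^+w_k(1)\le(1-\theta_k)Kw_k(x),\qquad\int_1^{1+\eta}w_k\le\frac\eta\ell\,Kw_k(x).$$

Since $\eta/\ell\le2\theta_k\eta/\alpha$, we obtain $T_k\ge\theta_k\kappa\,Kw_k$ on $[\frac34,\infty)$.

For $x>1$ we have $w_1(x)=1$ and

$$w_{k+1}(x)=Qu_k(\alpha x)-Qu_k(\eta\theta_{k+1})\ge T_k(x).$$

Induction and (4) now give

$$T_k(x)\ge\tfrac12\kappa^kK^k1(x)\ge\frac{V(3/4)}{2V(N)}(\kappa\lambda)^k,\qquad x\ge\tfrac34. \tag{15}$$

The first inequality in (c) follows, because for $x>1$

$$\phi(x)-\phi_n(x)=\sum_{k>n}[u_k(x)-u_k(0)]\ge w_{n+1}(x)\ge T_n(x).$$

For the second, let $I_n:=(\theta_{n+1},\theta_{n+2}]\subset[\frac34,1]$. Its length is at least $2(n+3)^{-3}$. On $I_n$ we have $G_k\ge T_k>0$ for all $k$, and (11) equals $-G_n$. Thus $f_n=1$ on $I_n$, whereas $D(\cdot,1)\ge G_{n+1}\ge T_{n+1}$ there.

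From any state in $[0,\frac34]$, either action leads to $I_n$ with probability equal to the length of $I_n$. Also $\mu_{f_n}[0,\frac34]\ge\mu[0,\frac34]$, by the comparison $x_t\le Z_t$. The last number is positive, since $\mu$ is the law of $\sum_{k\ge0}\alpha^k\xi_k$. By Lemma 5 and invariance of $\mu_{f_n}$,

$$J(f_n)-J_*\ge2(n+3)^{-3}\,\mu[0,\tfrac34]\,\inf_{I_n}T_{n+1},$$

and (15) completes the proof. ■

We now evaluate $\lambda$. Define the deformed exponential function

$$\mathcal E(z):=\sum_{k\ge0}\alpha^{k(k-1)/2}\frac{(-z)^k}{k!},$$

which satisfies $\mathcal E'(z)=-\mathcal E(\alpha z)$.

**Theorem 9** *(a) If $\alpha\le\frac12$, then $\mathcal E$ has a least positive zero $z_1$, and*

$$\lambda=\frac{\alpha}{(1-\alpha)z_1},\qquad\sum_{n\ge0}s^nK^n1(x)=\frac{\mathcal E(\alpha s(N-x))}{\mathcal E(\alpha sN)}\quad(0\le x\le N,\ 0\le s<1/\lambda).$$

*In Lemma 3 one may take $V(x)=\mathcal E(z_1(1-x/N))/\mathcal E(\alpha z_1)$.*

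*(b) As $\alpha\to1$,*

$$1-\lambda=\exp\left\{-\Big(\frac12+o(1)\Big)\frac{\log^2(1-\alpha)}{1-\alpha}\right\}.$$

**Proof.** (a) Here $\alpha N\le1$, so $Ku(x)=\int_1^{1+\alpha x}u$ on $[0,N]$. Put $Y_s(x):=\mathcal E(\alpha s(N-x))$. Since $N-(1+\alpha x)=\alpha(N-x)$, we have $Y_s'(x)=\alpha s\,Y_s(1+\alpha x)$. Equivalently,

$$Y_s=Y_s(0)+sKY_s .$$

For $s<1/\lambda$ this gives $Y_s=Y_s(0)\sum_ns^nK^n1$. Evaluating at $N$, where $Y_s(N)=1$, we find

$$\mathcal E(\alpha sN)=\Big(\sum_{n\ge0}s^nK^n1(N)\Big)^{-1}.$$

This is positive for $s<1/\lambda$, and by (4) it tends to $0$ as $s\uparrow1/\lambda$. Hence $z_1=\alpha N/\lambda$. The limit $Y_{1/\lambda}$ is nonnegative, nondecreasing and nonzero, and it satisfies $KY_{1/\lambda}=\lambda Y_{1/\lambda}$.

(b) The functions $\chi$ and $K^n1$ are nondecreasing, and so positively correlated under $\mu$. Therefore

$$\int K^{n+1}1\,d\mu=\int\chi K^n1\,d\mu\ge(1-\mu[0,1])\int K^n1\,d\mu .$$

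By (4), this gives $1-\lambda\le\mu[0,1]$. Bounding a probability by the volume of a simplex, we get for every $m\ge1$

$$1-\lambda\le P\Big(\sum_{k<m}\alpha^k\xi_k\le1\Big)\le\frac1{m!\,\alpha^{m(m-1)/2}}. \tag{16}$$

Take $m:=\lceil N\log2N\rceil$. Then $\log m!\sim N\log^2N$ and $\frac12m(m-1)\log(1/\alpha)\sim\frac12N\log^2N$. This proves the upper bound on $1-\lambda$.

For the same $m$ we have $\alpha^mN\le\frac12$, because $\alpha\le e^{-1/N}$. Started at $N$, the chain satisfies $Z_m\le\frac12+\sum_{k<m}\alpha^k\xi_{m-1-k}$. So $Z_m\le1$ if each term of the sum is at most $1/(2m)$. That event has probability

$$r:=\prod_{k<m}\Big(1\wedge\frac{\alpha^{-k}}{2m}\Big),$$

and

$$-\log r\le\sum_{k\ge0}\Big(\log2m-\frac kN\Big)^+\le\log2m+\frac N2\log^22m\sim\frac12N\log^2N.$$

Finally, $\lambda^m\le K^m1(N)\le1-r$, and hence $1-\lambda\ge r/m$. ■

The table in Section 1 uses $z_1\approx1.166$ for $\alpha=\frac14$, $z_1\approx1.488$ for $\alpha=\frac12$, and (16) with $m=34$ for $\alpha=0.9$.

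It remains to ask whether a better weight in (1) would have given the rate $\lambda$. By a weight we mean a Borel function $v:X\to(0,\infty)$ with $\bar v:=\inf v>0$.

**Theorem 10** *Let $F(x,a)=\rho(a)x$ with $0\le\rho\le\alpha$.*

*(a) If $\alpha\le\frac12$, then (1) holds with $\beta=\lambda$ for the weight $v(x):=W(x\vee1)-\frac12$, where $W$ is given by (6).*

*(b) Suppose that $\rho$ takes both values $0$ and $\alpha$. Then no weight satisfies (1) with $\beta<\lambda$. If $\alpha>\frac12$, none satisfies it with $\beta=\lambda$.*

**Proof.** (a) First let $x,x'\le N$, and suppose that $s:=\rho(a)x\le s':=\rho(a')x'$. Then $s'\le1$. Since $v=\frac12$ on $[0,1]$, the left side of (1) equals

$$\int_s^{s'}[v(y)+v(1+y)]\,dy=\int_s^{s'}V(1+y)\,dy\le\lambda V(x')\le\lambda[v(x)+v(x')].$$

Now let $x>N$. In the left side of (1) for the pairs $(x,a)$ and $(N,a)$, the bounded part of $v$ contributes at most $2\alpha V(N)(x-N)$. The part $B(y-N)^+$ contributes at most $\alpha B(x-N)$. The sum of these bounds is

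$$\lambda B(x-N)=\lambda[v(x)-v(N)].$$

The triangle inequality now gives (1) for all pairs.

(b) Suppose that (1) holds, and put $U:=v+\bar v$. Use the coefficient $\alpha$ at $x$ and the coefficient $0$ at $x'$, and take the infimum over $x'$. This gives

$$KU(x)+\int_0^{\alpha x\wedge1}(v-\bar v)\le\beta U(x). \tag{17}$$

Hence $2\bar v\,K^n1(1)\le\beta^nU(1)$, and (4) yields $\beta\ge\lambda$.

Now assume that $\beta=\lambda$ and $\alpha>\frac12$. Let $b>0$ be the essential infimum of $U/V$ on $[1,N]$, and put $e:=U-bV$. Then $e\ge0$ almost everywhere on $[1,N]$. By (17), $0\le K^ne\le\lambda^ne$ on $[1,N]$ for all $n\ge1$.

We claim that $e=0$ almost everywhere on $[1,N]$. By induction on $n$, for $x\in[1,N]$ the kernel $K^n(x,\cdot)$ has a positive density on

$$\big(1\vee\alpha^nx,\ N-\alpha^n(N-x)\big).$$

These intervals exhaust $(1,N)$, uniformly in $x$. If the claim failed, then for some $n$ the continuous function $K^n(e\wedge1)$ would be positive on all of $[1,N]$. Then $e$ would be bounded away from zero there, contrary to the choice of $b$.

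Since $\alpha>\frac12$, we can pick $x\in(1/\alpha,N]$ with $e(x)=0$. At this point $KU(x)=\lambda U(x)$, so (17) shows that $v=\bar v$ almost everywhere on $[0,1]$. Pick $x'\in(0,1)$ with $v(x')=\bar v$ and $1+\alpha x'\le\alpha x$.

Apply (1) with the coefficient $\alpha$ at both $x$ and $x'$. The two transition laws are mutually singular, so

$$Qv(\alpha x)+Qv(\alpha x')\le\lambda U(x)=KU(x)=Qv(\alpha x)+\bar v .$$

Therefore $v=\bar v$ almost everywhere on $[1,1+\alpha x']$, and $V$ is constant on that interval. This contradicts Lemma 3(a). ■

## 6 Remarks and an example

**Remark 11** *Let $\alpha\le\frac12$. With the weight of Theorem 10(a), and after scaling the cost, the model of Theorem 8(c) with $\eta=0$ satisfies all the assumptions of GMM with $\beta=\lambda$. So the base $\beta$ in their two convergence theorems cannot be lowered, even among autoregressions. For $\alpha>\frac12$ we have not determined the infimum of $\beta$ over all weights.*

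**Remark 12** *The identities (12) and (13) normalize $\min_ac$, not $c$. The other action in (14) may be very expensive when $\alpha$ is close to $1$. Under the normalization $c\le x+\delta$, Theorem 8 gives the worst loss only up to a factor depending on $\alpha$ and $\delta$.*

The identities rely on a special feature of uniform noise: all its shifts to the right cross the original density at the same point. We do not know the exact worst case for other nonnegative noise. The method does give the right order for centered noise, including noise of unbounded support, and there the rate is very different.

**Example 13** *A controlled autoregression with centered noise.*

Let $X=\mathbb R$ and $x_{t+1}=\rho(a_t)x_t+\xi_t$, with $\rho:A\to[-\alpha,\alpha]$ continuous. Suppose that $E|\xi_0|<\infty$ and that $\xi_0$ has a bounded even density $q$, nonincreasing on $[0,\infty)$. Consider bounded Borel costs, lower semicontinuous in $a$, with $0\le\min_ac\le1$. For the stationary chain $Z_{t+1}=\alpha Z_t+\xi_t$, put

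$$\sigma_n:=E[\operatorname{sgn}Z_0\,\operatorname{sgn}Z_n].$$

**Proposition 14** *For every $n\ge1$ and every initial state $x$, the supremum of $J(x,f_n)-\inf_\pi J(x,\pi)$ over these models lies in $[\sigma_n/2,\sigma_n]$. Moreover, $\sigma_n/\alpha^n$ is bounded above and bounded away from zero.*

For Gaussian noise, Sheppard's formula gives $\sigma_n=\frac2\pi\arcsin\alpha^n$.

**Proof.** Now put $Qu(s):=Eu(s+\xi_0)$, define moduli using $|x|\vee|x'|$, and set

$$Kh(r):=\int_0^\infty h(t)\,[q(t-\alpha r)-q(t+\alpha r)]\,dt .$$

This is the transition operator of $Z$ applied to the odd extension of $h$. Hence $K^n1=O_n$ on $[0,\infty)$, where $O_n(x):=E_x\operatorname{sgn}Z_n$. In particular $\sigma_n=E\,O_n(|Z_0|)$.

We first prove the analogue of Lemma 2. Write two points of $[-\alpha r,\alpha r]$ as $s\pm d$, with $d\ge0$ and $|s|+d\le\alpha r$. Reflect about $s$, as in the coupling of Lindvall and Rogers (1986). If $h$ is a modulus of $u$, this gives

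$$|Qu(s+d)-Qu(s-d)|\le\int_0^\infty h(|s|+t)\,[q(t-d)-q(t+d)]\,dt .$$

Let $h$ be the indicator of $(\tau,\infty)$, with $\tau\ge0$. The right side is then

$$P\big(|\xi_0-(\tau-|s|)^+|<d\big)\le P(|\xi_0-\tau|<\alpha r)=Kh(r).$$

By taking mixtures, the right side is at most $Kh(r)$ for every bounded $h\in\mathcal H$, and $Kh$ is nondecreasing. As in Lemma 5, $K^{n-1}1$ is therefore a modulus of $\Delta_n$.

Since $v_{n-1}$ is bounded, summing (3) along a trajectory gives

$$J(x,\pi)\ge\limsup_{T\to\infty}\frac1T\sum_{t<T}E_x^\pi\Delta_n(x_t). \tag{18}$$

Equality holds for $f_n$. It holds within $\varepsilon$ for a policy that misses the minimum at stage $n$ by at most $\varepsilon$.

The law of $|s+\xi_0|$ is stochastically nondecreasing in $|s|$. So, under any policy, $|x_t|$ is stochastically dominated by $|Z_t|$ with $Z_0=x$. For each $t$, couple the state-action pairs under $f_n$ and $\pi$ so that both states are at most $|Z_t|$ in absolute value. Then

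$$E_x^{f_n}\Delta_n(x_{t+1})-E_x^\pi\Delta_n(x_{t+1})\le E_xO_n(|Z_t|)\longrightarrow\sigma_n,$$

and (18) gives the upper bound.

For the lower bound take $A=\{\alpha,-\alpha\}$, $\rho(a)=a$, and

$$c(x,\alpha):=1_{\{x>0\}},\qquad c(x,-\alpha):=1_{\{x>0\}}\Big(1+\sum_{j=1}^{n-1}O_j(x)\Big)+\varepsilon .$$

By induction on $k\le n$,

$$Qv_{k-1}(\pm\alpha x)=\frac12\sum_{j=1}^{k-1}(1\pm O_j(x)),$$

and $\alpha$ is the unique minimizer at stage $k$. Thus $J(x,f_n)=\frac12$, and $\Delta_n=\frac12(1+O_{n-1})$ almost everywhere.

The policy that uses $-\alpha$ exactly when $x>0$ misses the minimum at stage $n$ by at most $\varepsilon$. Under it $x_{t+1}=-\alpha|x_t|+\xi_t$, so $|x_t|$ has the law of $|Z_t|$. Hence

$$E\Delta_n(x_{t+1})=\tfrac12\big(1-E_xO_n(|Z_t|)\big)\longrightarrow\tfrac12(1-\sigma_n).$$

The loss of $f_n$ is therefore at least $\sigma_n/2-\varepsilon$.

Finally, $O_n(r)=P(|\zeta_n|<\alpha^nr)$ for $r\ge0$, where $\zeta_n:=\sum_{k<n}\alpha^k\xi_k$. The density of $\zeta_n$ is at most $\sup q$, so $\sigma_n=O(\alpha^n)$. This density is also symmetric and unimodal, by Wintner's theorem that convolution preserves this class (Dharmadhikari and Joag-Dev (1988)). With $t_0:=2N\,E|\xi_0|$, Markov's inequality gives $P(|\zeta_n|<t_0)\ge\frac12$. Unimodality then gives $P(|\zeta_n|<t)\ge t/(2t_0)$ for $0\le t\le t_0$. Hence

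$$\sigma_n\ge\alpha^n\,\frac{E(|Z_0|\wedge t_0)}{2t_0}.\qquad■$$
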